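# THE PRICE OF A COMMON CONTROL IN REWARD GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference data can rule out every reward under which continued policy improvement is impossible and still leave no guidance trajectory that serves all the remaining rewards. The minimax theorem excludes this at a single policy state, but not when progress is required at every time. We ask how much progress is lost, and call the worst ratio between individually and jointly certifiable rates the price of a common control. For tabular natural policy gradient with guidance rewards of bounded range and speed, we prove that the price over a horizon $T$ is $\log(T/\log\log T)+o(1)$. The upper bound holds for any number of outputs, any initial policy with full support, and any compact convex preference set. The price is bounded when one preference direction is unresolved and can be logarithmic when two are. The result also has a statistical consequence. Once the required rate is discounted by more than this price, selecting a control under Bradley–Terry feedback costs asymptotically no more labels than testing feasibility. The threshold on the discount is sharp up to an additive $o(1)$.

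## 1 INTRODUCTION

A guidance reward is certified when the policy change it induces improves every preference compatible with the data. Anonymous (2026) introduced the support horizon, the length of time for which a reward with limited adaptation can maintain this certificate. That work ties the cost of a longer horizon to a set $\mathrm{Bad}_T$ of preferences under which no admissible reward trajectory succeeds.

In the scalar model of that work, excluding $\mathrm{Bad}_T$ is enough, because one control serves every feasible preference. Its authors observe that in general the retained preferences may need incompatible controls, and they leave the joint query and control complexity open. We ask a prior question: *how incompatible can those controls be?* If each compatible preference could be improved at rate $\gamma$ were it known, what rate can one trajectory certify for all of them?

Under natural policy gradient the answer is about $\gamma/\log T$. The loss comes from irreversibility. A controller that knows the preference can move probability to a good output now and move it again when a better output becomes reachable. A common controller may be unable to move it again, since some compatible preference values the first output highly. At time $s$, a unit of fresh probability buys gain about $\gamma s$. A constant rate $\gamma'$ therefore consumes probability at rate $\gamma'/(\gamma s)$, and there is only one unit to spend. We show that no instance is worse than this.

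We prove three results.

- The price of a common control is $\log(T/\log\log T)+o(1)$. Equivalently, if every preference is feasible for long enough, dividing the required rate by $K$ guarantees a support horizon of $(1+o(1))e^K\log K$, and no more.
- The price is bounded by an absolute constant on segments of preferences. It is logarithmic on a planar ellipse, even though any fixed number of preferences in that ellipse share a control at a constant rate.
- When the discount exceeds the price, the label lower bound of Anonymous (2026) is attained with its exact asymptotic constant, for every convex reward class and finite query pool. Slightly below the price, this fails.

## 2 Related Work

Robust decisions under a partially identified reward are studied by Lazzati & Metelli (2026), and minimax duality for uncertain rewards appears in apprenticeship learning (Syed & Schapire, 2007). The same duality underlies common descent directions in multiobjective optimization (Fliege & Svaiter, 2000). These results concern one policy or one update. Anonymous (2026) supplies the trajectory certificate and identifies common control as a separate requirement, without bounding its cost. We quantify the failure of minimax duality for that certificate.

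Choosing solutions that improve as the feasible set grows is also a theme of bargaining theory (Kalai, 1977) and of incremental optimization (Hartline & Sharp, 2007; Bernstein et al., 2017). The harmonic allocation in our upper bound is the device behind logarithmic competitive ratios in one-way trading and online booking (El-Yaniv et al., 2001; Ball & Queyranne, 2009). There, irrevocability is part of the model. Here every policy change is reversible, and the work lies in determining when preference uncertainty forbids reversal and in realizing the allocation by an admissible reward.

Our statistical argument uses change of measure (Kaufmann et al., 2016), two-stage designs (Kiefer & Sacks, 1963), and split likelihood ratio confidence sets (Wasserman et al., 2020). For pure exploration with several correct answers, Degenne & Koolen (2019) and Poiani et al. (2026) obtain optimal rates by optimizing over the answer to be certified. They do not determine when that rate equals the rate for testing whether a feasible control exists. Our dynamic theorem gives a sharp condition for this equality in reward guidance.

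## 3 Problem Setting for Individual and Common Guidance

### 3.1 Policy dynamics and admissible rewards

Let $p_0$ be a distribution with full support on $n$ outputs. A guidance reward $R_t$ moves the policy by natural policy gradient (Kakade, 2001):

$$\dot p_t(i)=p_t(i)\big(R_t(i)-p_t^\top R_t\big). \tag{1}$$

This is the small-step limit of repeated KL-regularized updates. It is the model of Anonymous (2026) with a softmax policy, the inverse Fisher preconditioner, and one reward feature per output.

A control $R:[0,T]\to[0,1]^n$ is *admissible* if it is $\rho$-Lipschitz in the supremum norm. We fix any speed $\rho\in[1/4,\infty]$, where $\rho=\infty$ allows all measurable controls. The initial reward is part of the control. Section 7 treats smaller speeds and a declared initial reward.

### 3.2 Certified rates and their ratio

For a nonempty compact set $\mathcal U\subset\mathbb R^n$ of preferences, let $L_{\mathcal U}(b)=\min_{r\in\mathcal U}r^\top b$. A control *certifies rate $\gamma$ for $\mathcal U$* if

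$$L_{\mathcal U}(\dot p_t)\ge\gamma\qquad\text{for almost every }t\in[0,T]. \tag{2}$$

The support horizon at rate $\gamma$ is the supremum of the $T$ for which an admissible control does so. A preference $r$ is *feasible at rate $\gamma$* if an admissible control certifies $\gamma$ for $\{r\}$.

Let $\Gamma_T(\mathcal U)$ be the supremum of the rates certified by admissible controls. The *price of a common control* is

$$\kappa(T)=\sup\frac{\inf_{r\in\mathcal U}\Gamma_T(\{r\})}{\Gamma_T(\mathcal U)}. \tag{3}$$

The supremum is over all $n$, $p_0$, and compact convex $\mathcal U$ with positive numerator.

We write $\sigma(x)=1/(1+e^{-x})$ and, for large $T$, $\ell=\log\log T$. Vector inequalities are coordinatewise. Constants $c,C>0$ are absolute unless stated otherwise and may change between lines.

## 4 A Logarithmic Price

We first show that each deadline can be met jointly at no cost. The price arises when these solutions are combined into one trajectory.

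### 4.1 A single deadline has no price

**Lemma 1 (Minimax at one deadline).** *Suppose every $r$ in a compact convex $\mathcal U$ is feasible at rate $\gamma$ on $[0,T]$. For each $t\in(0,T]$, some constant admissible reward reaches at time $t$ a policy $q_t$ with*

$$q_t\le e^tp_0,\qquad L_{\mathcal U}(q_t-p_0)\ge\gamma t. \tag{4}$$

*Proof.* Since $p_t\propto p_0\exp(\int_0^tR_s\,ds)$, every policy reachable at time $t$ lies in

$$\{q:\ q(i)/p_0(i)\le e^tq(j)/p_0(j)\text{ for all }i,j\}.$$

Each distribution $q$ in this set is reached by a shift of the constant reward $t^{-1}\log(q/p_0)$. It also satisfies $q\le e^tp_0$, because some ratio $q(j)/p_0(j)$ is at most one. The set is compact and convex, and for each $r$ it contains a point with $r^\top(q-p_0)\ge\gamma t$. Apply the minimax theorem. □

The policies $q_t$ need not improve on one another under every preference, so passing through them in order can violate (2).

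### 4.2 Mixtures of policies can be realized by rewards

**Lemma 2 (Realizing a mixture).** *Let $(P_u)$ be a measurable family of policies with $\int P_u\,\pi_0(du)=p_0$. Let*

$$\pi_s(du)\propto\exp\Big(\int_0^s\phi_t(u)\,dt\Big)\pi_0(du),$$

*where $\phi$ and $\dot\phi$ are bounded. Then $p_s=\int P_u\,\pi_s(du)$ solves (1) for a reward satisfying*

$$R_s(i)=\mathbb E[\phi_s(u)\mid i],\qquad \dot R_s(i)=\mathbb E[\dot\phi_s(u)\mid i]+\operatorname{Var}(\phi_s(u)\mid i), \tag{5}$$

*where $u\sim\pi_s$ and $i\sim P_u$.*

*Proof.* Differentiation gives $\dot p_s(i)=p_s(i)(R_s(i)-\mathbb E\phi_s)$, and $\mathbb E\phi_s=p_s^\top R_s$. The conditional law of $u$ given $i$ evolves by the same exponential tilt as $\pi_s$, which gives the second identity. □

We meet the initial condition with a *remainder* index $\circ$ of positive mass. Suppose that

$$\int_{u\ne\circ}P_u\,\pi_0(du)\le p_0,\qquad L_{\mathcal U}(P_u-p_0)\ge0\quad(u\ne\circ). \tag{6}$$

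Then a unique policy $P_\circ$ makes the initial mixture equal to $p_0$. Since the gains average to zero, $r^\top(P_\circ-p_0)\le0$ for every $r\in\mathcal U$.

### 4.3 Exact asymptotics of the price

**Theorem 1 (Sharp price of a common control).** *For every $T\ge1$, $\kappa(T)\le5(6+\log T)$. As $T\to\infty$, uniformly in $\rho\in[1/4,\infty]$,*

$$\boxed{\kappa(T)=\log\frac{T}{\log\log T}+O\big((\log\log T)^{-1/2}\big).} \tag{7}$$

*In the lower bound, every preference can be kept feasible for an arbitrarily long time beyond $T$.*

The upper bound assigns weight proportional to $dt/t$ to $q_t$, switches each weight on along a logistic curve, and never withdraws it. The iterated logarithm appears because a controller that needs only a $1/\log T$ fraction of the rate can use $q_t$ about $\log\log T$ time units early. Appendices A.1 and A.3 prove the two bounds.

The vanishing error in (7) determines the guaranteed horizon up to a factor $1+o(1)$.

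**Corollary 1 (Support horizon from individual feasibility).** *Fix $\varepsilon\in(0,1)$, let $K$ be sufficiently large, and let $T'\ge(1+\varepsilon)e^K\log K$. If every preference in a compact convex set is feasible at rate $\gamma>0$ on $[0,T']$, its support horizon at rate $\gamma/K$ is at least $(1-\varepsilon)e^K\log K$. For every such $T'$, some instance satisfying this hypothesis has support horizon at most $(1+\varepsilon)e^K\log K$.*

*Proof.* At $T=(1\pm\varepsilon)e^K\log K$, the right side of (7) is $K+\log(1\pm\varepsilon)+o(1)$. □

### 4.4 Improving chains avoid the loss

The lower bound requires showing that a known preference does not pay the logarithm. The next lemma does so whenever the target policies improve on one another. For an absolute constant $C_*\ge7$ fixed in Appendix A.2, put

$$f_j=j+C_*\sqrt{j+1}\quad(j\ge0),\qquad f_{-1}=0. \tag{8}$$

**Lemma 3 (Following an improving chain).** *Let $T\ge1$, $\gamma>0$, and $Q_{-1}=p_0$. Suppose policies $Q_0,\dots,Q_{\lfloor T\rfloor}$ satisfy*

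$$Q_j\le(1+e^j)p_0,\qquad L_{\mathcal U}(Q_j-Q_{j-1})\ge\gamma(f_j-f_{j-1}).$$

*Then a control of speed $1/4$ certifies rate $\gamma$ for $\mathcal U$ on $[0,T]$.*

## 5 The Loss Begins with Two Unresolved Directions

The hard instance for Theorem 1 is a box whose dimension grows with $T$. One might hope to avoid the loss in low dimension, or by testing small groups of preferences for a common control, as in Helly's theorem. Both hopes fail in the plane.

**Theorem 2 (Segments and ellipses).**

*(a) On segments $\mathcal U$, the ratio in (3) is bounded by an absolute constant for all $T\ge1$.*

*(b) For each large $T$ there is an instance in which $\mathcal U$ is a filled two-dimensional ellipse, every $r\in\mathcal U$ is feasible at rate one, and*

$$\Gamma_T(\mathcal U)\le\frac{4+o(1)}{\log T}. \tag{9}$$

*In the same instance, $\Gamma_T(\{r_1,\dots,r_k\})\ge e^{-4k}$ for every $k$ and all $r_1,\dots,r_k\in\mathcal U$.*

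On a segment only the two endpoints can object to a withdrawal, and each can be compensated using one earlier policy. On the ellipse, a different boundary point objects at each time scale. Appendices A.4 and A.5 give the proofs.

## 6 Preference Information Needed to Select a Control

### 6.1 The feasibility benchmark

Fix $T\ge1$, $\gamma>0$, and a compact convex class $\mathcal U_0$ whose members the source data do not distinguish. A query $e=(i,j)$ from a finite pool $H$ returns a label with law $P_r^e=\mathrm{Bernoulli}(\sigma(r(i)-r(j)))$. Let $\mathrm{Bad}_T$ contain the members of $\mathcal U_0$ that are infeasible at rate $\gamma$, and define

$$\mathcal I_T(r_\star)=\sup_{\omega\in\Delta(H)}\ \inf_{r\in\mathrm{Bad}_T}\ \sum_e\omega_e\,\mathrm{KL}(P_{r_\star}^e\|P_r^e). \tag{10}$$

We set $\mathcal I_T=\infty$ when $\mathrm{Bad}_T$ is empty.

Anonymous (2026, Eq. 32) proves the following bound for $\alpha<1/2$. If an adaptive procedure accepts $r_\star$ with probability at least $1-\alpha$ and each infeasible preference with probability at most $\alpha$, its label count $\tau$ satisfies

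$$\mathbb E_{r_\star}\tau\ge\operatorname{kl}(1-\alpha,\alpha)/\mathcal I_T(r_\star), \tag{11}$$

where $\operatorname{kl}$ is the binary relative entropy. This bound charges nothing for choosing the control.

### 6.2 The benchmark is attained above the price

Our procedures accept by stopping and returning an admissible control. Under a preference $r$, an *error* occurs if the procedure stops and either $r\in\mathrm{Bad}_T$ or the returned control fails to certify $\gamma/K$ for $r$. The procedure is *$(\alpha,K)$-sound* if its error probability is at most $\alpha$ under every $r\in\mathcal U_0$. Every sound procedure obeys (11).

**Theorem 3 (Label cost of control selection).**

*(a) If $K>\kappa(T)$, there are $(\alpha,K)$-sound procedures such that, for every $r_\star\in\mathcal U_0$ with $\mathcal I_T(r_\star)>0$,*

$$\boxed{\lim_{\alpha\to0}\frac{\mathbb E_{r_\star}\tau}{\log(1/\alpha)}=\frac1{\mathcal I_T(r_\star)}.} \tag{12}$$

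*(b) Let $T$ be large and $0<K\le\kappa(T)-C\ell^{-1/2}$. For every $M>0$ there is an instance with $\mathrm{Bad}_T=\varnothing$ and all comparisons available, in which all $(\alpha,K)$-sound procedures satisfy $\liminf_{\alpha\to0}\mathbb E_{r_\star}\tau/\log(1/\alpha)\ge M$ at every $r_\star\in\mathcal U_0$.*

Bradley–Terry log-likelihoods are concave, so their likelihood ratio confidence sets are convex. As soon as such a set misses $\mathrm{Bad}_T$, Theorem 1 supplies a control without further labels. Appendix B gives the procedure and both proofs.

## 7 Other Adaptation Classes and Restricted Policies

The logarithmic order holds at every fixed positive speed. Replacing $R_t$ by $R_{t/a}/a$, with $a\ge1$, divides the certified rate by $a$ and the speed by $a^2$. All controls constructed for Theorem 1 have speed $1/4$, and its impossibility argument allows any speed. The price is therefore $\Theta_\rho(\log T)$ for $0<\rho<1/4$ as well. Fixing the initial reward also preserves the order.

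**Proposition 1 (Declared initial reward).** *There is an absolute $\rho_0$ with the following property. If $\rho_0\le\rho<\infty$ and each instance also prescribes $R_0$, the price lies between $(\frac12-o(1))\log T$ and $(2+o(1))\log T$.*

Appendix A.6 gives the proof. The ability to represent mixtures, in contrast, cannot be dropped. Consider the policy $\frac14(1+xq)(1+ys)$ on $(q,s)\in\{-1,1\}^2$ from Anonymous (2026, Section 5). Ordinary policy gradient with reward $\phi q+(1-\phi)s$, $\phi\in[0,1]$, gives

$$\dot x=(1-x^2)^2\phi,\qquad \dot y=(1-y^2)^2(1-\phi).$$

**Proposition 2 (No finite price for product policies).** *In this system, started at $x=y=0$, the price is infinite for every $T>0$ and every speed.*

*Proof.* For $0<g\le1/2$, take

$$\mathcal U=\{g(q+s)+\delta_1(q-s)+\delta_2qs:\ |\delta_1|,|\delta_2|\le1\}.$$

If $\delta_1\ge0$, the control $\phi=1$ keeps $y=0$ and achieves rate at least $c_Tg$, where $c_T>0$ depends only on $T$. If $\delta_1<0$, use $\phi=0$.

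Suppose one control certifies $\gamma>0$ for $\mathcal U$. Integrating the certificate shows that $u=x+y$ satisfies $gu\ge\gamma T+|x-y|+|xy|$ at time $T$. Hence $u^2=(x-y)^2+4xy\le g^2u^2+4gu$. This gives $u\le6g$ and $\gamma\le6g^2/T$. Let $g\to0$. □

## 8 Discussion and Conclusion

Under tabular natural policy gradient, individual feasibility implies joint feasibility at a logarithmic discount, and Theorem 1 identifies that discount up to a vanishing error. The same number marks the point at which the information rate against infeasible preferences becomes the full asymptotic label cost of guidance. Preference sets of dimension one do not reveal the loss.

We do not determine the price for tabular softmax policies under Euclidean gradient, or the best leading constant in the plane, which lies between $1/4$ and $1$. Theorem 3 is asymptotic in the confidence level and makes no claim of computational efficiency. It settles the joint query and control problem at the discounted rate, while at the undiscounted rate it shows only that (11) can fail to be tight.

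## REFERENCES

Anonymous. The horizon of reward guidance. Under review at ICLR 2027, 2026.

Michael O. Ball and Maurice Queyranne. Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4), 2009.

Aaron Bernstein, Yann Disser, and Martin Groß. General bounds for incremental maximization. arXiv:1705.10253, 2017.

Rémy Degenne and Wouter M. Koolen. Pure exploration with multiple correct answers. In *Advances in Neural Information Processing Systems*, 2019.

Ran El-Yaniv, Amos Fiat, Richard M. Karp, and Gordon Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1), 2001.

Jörg Fliege and Benar F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51(3), 2000.

Jeff Hartline and Alexa Sharp. Incremental flow. *Networks*, 50(1), 2007.

Sham Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems*, 2001.

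Ehud Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica*, 45(7), 1977.

Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1), 2016.

Jack Kiefer and Jerome Sacks. Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*, 34(3), 1963.

Filippo Lazzati and Alberto Maria Metelli. Robustness in the face of partial identifiability in reward learning. In *International Conference on Learning Representations*, 2026.

Riccardo Poiani, Martino Bernasconi, and Andrea Celli. Pure exploration with infinite answers. In *AISTATS*, 2026. arXiv:2505.22473.

Umar Syed and Robert E. Schapire. A game-theoretic approach to apprenticeship learning. In *Advances in Neural Information Processing Systems*, 2007.

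Larry Wasserman, Aaditya Ramdas, and Sivaraman Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117(29), 2020.

## A Proofs of the Dynamic Results

We construct the common control, then the control that follows a chain. The remaining subsections apply these two constructions.

### A.1 Upper bound in Theorem 1

Fix $0<\gamma<\inf_{r\in\mathcal U}\Gamma_T(\{r\})$ and take $q_t$ from Lemma 1. Let $\nu$ be Lebesgue measure on $[0,T]$ plus an atom of mass two at each endpoint. Then

$$\int\sigma'(s-u)\,\nu(du)\ge1,\qquad 0\le s\le T. \tag{13}$$

Indeed, the Lebesgue part equals $1-\sigma(-s)-\sigma(s-T)$, and $2\sigma'(x)\ge\sigma(-|x|)$.

**The construction.** Choose a measurable $t:[0,T]\to\{1,\dots,\lfloor T\rfloor\}$ and a number $D$ with

$$S:=\int\frac{\nu(du)}{t(u)}<D,\qquad \int e^{t(u)-u}\frac{\nu(du)}{t(u)}\le D. \tag{14}$$

Set

$$P_u=q_{t(u)},\qquad \pi_s(du)=\frac{\sigma(s-u)}{D\,t(u)}\,\nu(du),\qquad \pi_s(\circ)=1-A(s),$$

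where $A(s)=\pi_s([0,T])<1$. Equations (4) and (14), with $\sigma(-u)\le e^{-u}$, give (6) and so define $P_\circ$. For every $r\in\mathcal U$, Equation (13) yields

$$r^\top\dot p_s=\int\sigma'(s-u)\,\frac{r^\top(q_{t(u)}-P_\circ)}{D\,t(u)}\,\nu(du)\ge\frac\gamma D.$$

**Admissibility.** Put $\epsilon(s)=\dot A(s)/(1-A(s))$ and $\bar\epsilon=\max_{[0,T]}\epsilon$. Lemma 2 applies with

$$\phi_s(u)=\sigma(u-s)+\epsilon(s),\qquad \phi_s(\circ)=0.$$

Since $|\sigma''|\le\sigma'$, we have $|\dot\epsilon|\le\bar\epsilon+\bar\epsilon^2$. The derivative of $\sigma(u-s)$ in $s$ lies in $[-1/4,0]$, and the variance in (5) lies in $[0,(1+\bar\epsilon)^2/4]$. Hence

$$0\le R_s\le1+\bar\epsilon,\qquad \|\dot R_s\|_\infty\le\frac{(1+\bar\epsilon)^2}4+\bar\epsilon+\bar\epsilon^2\le\frac{(1+3\bar\epsilon)^2}4.$$

With $a=1+3\bar\epsilon$, the control $R_{s/a}/a$ takes values in $[0,1]^n$, has speed at most $1/4$, and generates $p_{s/a}$. Therefore

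$$\kappa(T)\le D(1+3\bar\epsilon). \tag{15}$$

**All horizons.** Take $t(u)=\max\{1,\lfloor u\rfloor\}$ and $D=3S$. Then $S\le6+\log T$, and (14) holds because $t(u)-u\le1$. Also $A\le1/3$ and $\dot A\le1/12$, so $\bar\epsilon\le1/8$. Equation (15) gives $\kappa(T)\le5(6+\log T)$.

**Large horizons.** Write $z=u+\ell$ and take

$$t(u)=\lfloor z-\log z\rfloor,\qquad D=S+1/\ell.$$

For large $T$ we have $z/2\le t(u)\le T$. Since $1/t(u)=1/z+O(z^{-2}\log z)$,

$$S=\log(T/\ell)+O(\ell^{-1}\log\ell).$$

Moreover $e^{t(u)-u}\le(\log T)/z$. The second integral in (14) is thus $O(\ell^{-1}\log T)$, which is below $D$.

It remains to bound

$$\epsilon(s)=\frac{\int\sigma'(s-u)\,\nu(du)/t(u)}{1/\ell+\int\sigma(u-s)\,\nu(du)/t(u)}.$$

The numerator is at most $C/(s+\ell)$, because $1/t(u)\le2(1+|s-u|)/(s+\ell)$. For $s\le\sqrt T$, the denominator is at least $\frac12\int_{\sqrt T}^Tdu/(u+\ell)\ge\frac15\log T$. For $s\ge\sqrt T$, it is at least $1/\ell$. Thus $\bar\epsilon=O(1/(\ell\log T))$, and (15) gives

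$$\kappa(T)\le\log(T/\ell)+O(\ell^{-1}\log\ell).\qquad\square$$

### A.2 Proof of Lemma 3

Let $T_+=T+2\sqrt T$, and let $\bar v$ be the projection of $v\in\mathbb R$ onto $[0,T_+]$. For an absolute constant $C_0>0$ chosen below, define

$$\psi(v)=\sqrt{1+\bar v}-1,\qquad W=e^\psi,\qquad h(v)=\bar v+C_0\psi(v).$$

For $0<u<T_+$ we have $\psi(u)^2=u-2\psi(u)\le T$. On this interval put

$$F=\frac{(hW)'}{W'}=\psi^2+(C_0+4)\psi+C_0+2.$$

The function $F$ is increasing. With $C_*=2C_0+7$ in (8), it satisfies $F(u)\le f_{\lfloor\psi(u)^2\rfloor}$.

**The construction.** Let $Q(\cdot)$ be the piecewise linear path with $Q(f_j)=Q_j$ for $j\ge-1$. Set $P_u=Q(F(u))$, so that $P_u\le(1+e^{\psi(u)^2})p_0$. Define

$$\pi_s(\circ)=\frac1{Z(s)},\qquad \pi_s(du)=\frac{\sigma(s-u)W'(u)\,du}{Z(s)}\quad(0<u<T_+),$$

where $Z(s)$ normalizes. Since $\sigma(-u)e^{\psi(u)^2}\le W(u)^{-2}$,

$$\int_0^{T_+}\sigma(-u)\big(1+e^{\psi(u)^2}\big)W'(u)\,du\le Z(0)-1+\int_0^{T_+}\frac{W'}{W^2}\le Z(0).$$

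Thus (6) holds. Lemma 2 applies with $\phi_s(u)=\sigma(u-s)$ and $\phi_s(\circ)=0$. The two terms of $\dot R$ in (5) lie in $[-1/4,0]$ and $[0,1/4]$. The control therefore has values in $[0,1]^n$ and speed at most $1/4$.

**Reduction to a scalar drift.** Order $\circ$ below all other indices and put $F(\circ)=0$. For $r\in\mathcal U$, both $\phi_s(u)$ and $r^\top(P_u-p_0)-\gamma F(u)$ are nondecreasing in $u$. Their covariance is nonnegative, so

$$r^\top\dot p_s=\operatorname{Cov}_{\pi_s}(r^\top P_u,\phi_s(u))\ge\gamma\operatorname{Cov}_{\pi_s}(F,\phi_s)=\gamma\frac d{ds}\mathbb E_{\pi_s}F. \tag{16}$$

Substitute $\sigma(s-u)=\int_u^\infty\sigma'(v-s)\,dv$ and exchange integrals. This gives $\mathbb E_{\pi_s}F=\mathbb E_sh(V)$, where $V$ has density $W(v)\sigma'(v-s)/Z(s)$ on $\mathbb R$. The law of $V$ does not depend on $C_0$.

**The drift is at least one.** Because $\psi$ is $1/2$-Lipschitz, the density of $\xi=V-s$ lies between $ce^{-3|\xi|/2}$ and $Ce^{-|\xi|/2}$. For bounded Lipschitz $g$, differentiating at fixed $v$ or at fixed $\xi$ gives

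$$\frac d{ds}\mathbb E_sg(V)=\operatorname{Cov}_s\big(g(V),\tanh(\xi/2)\big)=\mathbb E_sg'(V)+\operatorname{Cov}_s\big(g(V),\psi'(V)\big). \tag{17}$$

Let $0\le s\le T$. For $g=\psi$, write the first covariance using two independent copies $\xi,\xi'$. Its integrand is nonnegative. Keeping only $\xi\in[1,2]$ and $\xi'\in[0,1/2]$, and using $s+2\le T_+$, gives

$$\frac d{ds}\mathbb E_s\psi(V)\ge c(1+s)^{-1/2}.$$

For $g(v)=\bar v$, use the second expression in (17). The density bound gives $\operatorname{Var}_s(\bar V)\le C$ and

$$\Pr_s(V\notin(0,T_+))\le Ce^{-s/2}+Ce^{-\sqrt T}\le C(1+s)^{-1/2}.$$

Also $\psi'(V)^2\le(1+|\xi|)/(1+s)$. By Cauchy–Schwarz,

$$\frac d{ds}\mathbb E_s\bar V\ge1-C(1+s)^{-1/2}.$$

A sufficiently large absolute $C_0$ makes $\frac d{ds}\mathbb E_sh(V)\ge1$. Equation (16) completes the proof. □

### A.3 Lower bound in Theorem 1

**The ladder.** Fix any integer $m\ge\lfloor T\rfloor$. The outputs are a base output $*$ and rungs $0,\dots,m$, with

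$$p_0(*)=\beta,\qquad p_0(j)=\beta e^{-j},$$

where $\beta>1/3$ normalizes. Write $y_s(j)=p_s(j)/\beta$ for the rungs. Every admissible trajectory satisfies $\dot y_s(j)\le y_s(j)\le e^{s-j}$, and the base can lose at most mass $\beta$. Consequently, for real $J\ge1$,

$$\sum_j\big(y_T(j)-y_0(j)\big)\le1,\qquad \sum_{j>J}f_jy_s(j)\le CJe^{s-J}. \tag{18}$$

Let $B=T^2f_m/\beta$ and take the box

$$\mathcal U=\{r:\ r(*)=0,\quad f_j\le\beta r(j)\le f_j+B\ \text{ for all }j\}. \tag{19}$$

**Each preference is feasible at rate one.** Suppose $r(*)=0$ and $\beta r(j)\ge f_j$ for all $j$. Form $Q_j$ from $p_0$ by moving mass $f_j/r(j)\le\beta$ from the base to rung $j$. Then $Q_j\le(1+e^j)p_0$ and $r^\top(Q_j-p_0)=f_j$. Lemma 3 gives rate one on every horizon below $m+1$.

**A common control is slow.** Suppose a control certifies $\gamma>0$ for the box. Minimizing over its vertices gives

$$\sum_jf_j\dot y_s(j)-B\sum_j(\dot y_s(j))_-\ge\gamma, \tag{20}$$

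where $x_\pm=\max\{\pm x,0\}$. The first sum is at most $f_m/\beta$, so the total outflow $\sum_j(\dot y_s(j))_-$ is at most $T^{-2}$. By (18), the inflow $I(s)=\sum_j(\dot y_s(j))_+$ satisfies

$$\int_0^TI(s)\,ds\le1+1/T.$$

Put $z=s+\ell$ and $J=z+2\log z$. For $j\le J$ we have $f_j\le z+C\sqrt z$. Splitting the first sum in (20) at $J$ and using (18),

$$\gamma\le(z+C\sqrt z)\,I(s)+\frac C{z\log T}.$$

Divide by $z+C\sqrt z$ and integrate over $[0,T]$. Since $1/(z+C\sqrt z)\ge1/z-Cz^{-3/2}$,

$$\gamma\big(\log(T/\ell)-C\ell^{-1/2}\big)\le1+\frac1T+\frac C{\ell\log T}.$$

Hence $1/\gamma\ge\log(T/\ell)-O(\ell^{-1/2})$, uniformly in $m$ and $\rho$. □

### A.4 Proof of Theorem 2(a)

Let $r^1,r^2$ be the endpoints, and suppose each preference in the segment is feasible at rate $\gamma>0$. Define the gain vector $G(q)=((r^a)^\top(q-p_0))_{a=1,2}$.

For each integer $k\ge0$ with $4^k\le T$, take the policy from Lemma 1 at time $4^k$ and mix it with $p_0$ until its smaller gain is exactly $\gamma4^k$. The resulting policy $q^k$ satisfies

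$$q^k\le e^{4^k}p_0,\qquad G(q^k)=\gamma4^k\mathbf 1+x_k,$$

where $x_k\ge0$ has at most one nonzero coordinate. Let $X_k=\max_{i\le k}x_i$, coordinatewise.

For each coordinate $a$ with $x_k(a)<X_k(a)$, choose $i_a<k$ with $x_{i_a}(a)=X_k(a)$ and set $\theta_a=1-x_k(a)/X_k(a)$. The other coordinate of $x_{i_a}$ is zero. Summing over these $a$, define the policy

$$\tilde q^k=p_0+\frac16\Big[(q^k-p_0)+\sum_a\theta_a(q^{i_a}-p_0)\Big].$$

Then

$$\tilde q^k\le\tfrac12(1+e^{4^k})p_0,\qquad 6G(\tilde q^k)=\lambda_k\mathbf 1+X_k,\qquad \gamma4^k\le\lambda_k\le\tfrac32\gamma4^k.$$

Because $X_k$ is nondecreasing, $L_{\mathcal U}(\tilde q^k-\tilde q^{k-1})\ge\frac5{48}\gamma4^k$ for $k\ge1$. Also $L_{\mathcal U}(\tilde q^0-p_0)\ge\gamma/6$.

Interpolate linearly in $j$ through $Q_{-1}=p_0$ and $Q_{4^{k+1}}=\tilde q^k$. This defines $Q_j$ for all $j\le\lfloor T\rfloor$. The bound $Q_j\le(1+e^j)p_0$ holds for $0\le j\le4$ because $\tilde q^0\le2p_0$. It holds for larger $j$ because $\tilde q^k$ with $k\ge1$ is used only when $j>4^k$.

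Each increment has $L_{\mathcal U}(Q_j-Q_{j-1})\ge\gamma/30$, while $f_j-f_{j-1}\le1+C_*$. Lemma 3 certifies rate $\gamma/(30(1+C_*))$. □

### A.5 Proof of Theorem 2(b)

Use the ladder with $m=\lfloor T\rfloor$ and set $x_j=\sqrt{f_j}$. Define a plane of preferences by

$$r_{a,d}(*)=0,\qquad \beta r_{a,d}(j)=2x_j^2-2ax_j+d.$$

For a small $\eta>0$, let

$$\mathcal U=\{r_{a,d}:\ a^2\le d-\eta d^2\}.$$

This is a filled ellipse. On it, $\beta r_{a,d}(j)=f_j+(x_j-a)^2+d-a^2\ge f_j$. Appendix A.3 shows that each member is feasible at rate one.

**Any $k$ preferences share a control.** Given parameters $(a_i,d_i)$ for $i\le k$, put $g_i(x)=2x^2-2a_ix+d_i$. For $x\ge0$, let

$$w(x)=\exp\Big(-4\sum_{i:\,a_i>0}(1-x/a_i)_+\Big)\in[e^{-4k},1].$$

The function $w$ is nondecreasing, and $g_i\ge a_i^2/2$. If $x\ge a_i$, then $g_i'(x)\ge2x$. If $0\le x<a_i$, then $w'/w\ge4/a_i$, so $g_i'+g_iw'/w\ge4x$. Thus $(wg_i)'\ge2xe^{-4k}$ almost everywhere on $x\ge0$.

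Form $Q_j$ from $p_0$ by moving mass $\beta w(x_j)$ from the base to rung $j$. Its gain under preference $i$ is $w(x_j)g_i(x_j)$. The first gain is at least $e^{-4k}f_0$, and successive gains increase by at least $e^{-4k}(f_j-f_{j-1})$. Lemma 3 gives rate $e^{-4k}$.

**The whole ellipse does not.** Extend (8) to real indices $j\ge0$ and set

$$J(s)=s+3\log T,\qquad a(s)=2\sqrt{f_{J(s)}}.$$

Suppose a control certifies $\gamma$ for $\mathcal U$. As $\eta\to0$, the distance from $r_{a,a^2}$ to $\mathcal U$ tends to zero uniformly over $0\le a\le a(T)$. Since $\|\dot p_s\|_1\le1$, we may fix $\eta$, independently of the control, so that all these $r_{a,a^2}$ improve at rate at least $\gamma-1/T$.

Consider the potential

$$\Phi(s)=\sum_jy_s(j)\Big(1-\frac{2x_j}{a(s)}+\frac{2x_j^2}{a(s)^2}\Big).$$

The bracket equals $\beta r_{a,a^2}(j)/a^2$ at $a=a(s)$. Therefore

$$\dot\Phi\ge\frac{\gamma-1/T}{a^2}+\frac{\dot a}a\sum_jy_s(j)\Big(\frac{2x_j}a-\frac{4x_j^2}{a^2}\Big).$$

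For $j\le J(s)$ we have $x_j\le a/2$, so the summand is nonnegative. Since $a\ge2$ and $0\le\dot a\le C$, Equation (18) bounds the contribution of the other rungs below by $-CT^{-2}$.

The bracket in $\Phi$ is at most one for $j\le J(s)$, and at most $1+f_j$ for every $j$. Hence $\Phi(T)\le\sum_jy_T(j)+CT^{-2}$. At the start,

$$\Phi(0)\ge\sum_jy_0(j)-\frac2{a(0)}\sum_je^{-j}x_j=\sum_jy_0(j)-o(1).$$

Integrating the inequality for $\dot\Phi$ and using (18) gives

$$(\gamma-1/T)\int_0^T\frac{ds}{4f_{J(s)}}\le1+o(1).$$

The integral is $(\frac14-o(1))\log T$, which proves (9). □

### A.6 Proof of Proposition 1

Let $b_0$ be the velocity induced by $R_0$ at $p_0$. We first prove a transfer statement. Suppose $L_{\mathcal U}(b_0)\ge\gamma>0$ and a control of speed $1/4$, with path $p^*$, certifies $\gamma$. We claim that a control starting at $R_0$, with speed at most an absolute $\rho_0$, certifies $\gamma/2$.

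For a small absolute $t_0\in(0,1]$, put $w(t)=(1-t/t_0)_+$, $\zeta(t)=\int_0^tw$, and $s=t-\zeta(t)$. Define

$$p_t=\tfrac12p_0+\zeta(t)b_0+\tfrac12p^*_s.$$

This is a policy, since $|b_0|\le p_0$ and $\zeta\le1/2$. Its velocity $wb_0+\frac12(1-w)\dot p^*_s$ certifies $\gamma/2$. Coordinatewise,

$$v_t:=\frac{\dot p_t}{p_t}=w\,\frac{p_0}{p_t}\,\frac{b_0}{p_0}+\frac{1-w}2\,\frac{p^*_s}{p_t}\,\frac{\dot p^*_s}{p^*_s}.$$

The entries of each of $b_0/p_0$ and $\dot p^*_s/p^*_s$ lie in an interval of length one containing zero. For $t\le t_0$, the ratios $p_0/p_t$ and $p^*_s/p_t$ are at most $1+Ct$. Hence

$$\max v_t-\min v_t\le(1+Ct)\big(1-t/(2t_0)\big)\le1$$

if $t_0$ is small. For $t\ge t_0$, the range of $v_t$ is again at most one, because $w=0$ and $p^*_s\le2p_t$.

The factors in the nonzero terms of $v_t$ are bounded and have bounded derivatives, so $v_t$ is $C$-Lipschitz. Set $R_t=v_t+c_t\mathbf 1$, where $c_t$ is the point of $[-\min v_t,\,1-\max v_t]$ nearest to $p_0^\top R_0$. This reward lies in $[0,1]^n$, is $C$-Lipschitz, starts at $R_0$, and generates $p_t$. The claim follows.

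For the upper bound, individual feasibility at rate $\gamma$ from $R_0$ implies $L_{\mathcal U}(b_0)\ge\gamma$ by continuity. Apply the transfer to the control of Appendix A.1. For the lower bound, use (19) with $R_0$ equal to one on the rungs and zero on the base. Then $L_{\mathcal U}(b_0)\ge\beta f_0\ge1$, so each preference remains feasible at rate $1/2$. The bound on common controls is unchanged. □

## B Proofs of the Label Bounds

Constants in this appendix may depend on the instance and on $r_\star$, but not on $\alpha$.

### B.1 Proof of Theorem 3(a)

If $\mathrm{Bad}_T$ is empty, then $\Gamma_T(\mathcal U_0)\ge\gamma/\kappa(T)>\gamma/K$ and no labels are needed. Assume it is nonempty. Let $\mu_e(r)$ be the mean of $P_r^e$. On $\mathcal U_0$ these means lie in a compact subinterval of $(0,1)$. Hence $\mathcal I_T(r)$ is bounded and Lipschitz in $\mu(r)$, and the supremum in (10) is attained.

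**The procedure.** In round $k=1,2,\dots$, set $\lambda=\lambda_k=\log(2^k/\alpha)$.

1. Ask each query $\lceil\lambda^{3/4}\rceil$ times. Choose $\hat r\in\mathcal U_0$ whose means are closest to the observed frequencies in supremum norm. If $\mathcal I_T(\hat r)\le2\lambda^{-1/8}$, go to the next round.
2. Let $\omega$ attain (10) at $\hat r$, and put $N=\lambda/(\mathcal I_T(\hat r)-\lambda^{-1/8})$. Collect $N_e=\lceil N\omega_e\rceil$ fresh labels for each query. Let $\Lambda(r)$ be their log-likelihood.
3. Form $\mathcal U_k=\{r\in\mathcal U_0:\Lambda(r)\ge\Lambda(\hat r)-\lambda\}$. If it misses $\mathrm{Bad}_T$, stop and return a control certifying $\gamma/K$ for $\mathcal U_k$.

The set $\mathcal U_k$ is nonempty, compact, and convex, because $\Lambda$ is concave. The control in step 3 therefore exists by (3) and $K>\kappa(T)$.

**Soundness.** Under any $r$, conditionally on all labels preceding step 2, the ratio $e^{\Lambda(\hat r)-\Lambda(r)}$ has mean one. Markov's inequality bounds the probability that round $k$ excludes $r$ by $\alpha2^{-k}$. An error requires some round to exclude $r$, so its probability is at most $\alpha$.

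**Label count.** Let $\mathcal I_T(r_\star)>0$ and let $\alpha$ be small. By Hoeffding's inequality, each round has the following properties with conditional probability at least $1-Ce^{-c\lambda^{1/4}}$. The frequencies in step 1 are within $\lambda^{-1/4}$ of their means, and the win counts $S_e$ in step 2 are within $N\lambda^{-1/4}$ of theirs.

On this event, $\|\mu(\hat r)-\mu(r_\star)\|_\infty\le2\lambda^{-1/4}$, step 2 is reached, and $N=(1+o(1))\lambda/\mathcal I_T(r_\star)$. Simultaneously for all $r\in\mathrm{Bad}_T$,

$$\begin{aligned}\Lambda(\hat r)-\Lambda(r)&\ge\sum_eN_e\,\mathrm{KL}(P_{\hat r}^e\|P_r^e)-C\sum_e|S_e-N_e\mu_e(\hat r)|\\&\ge N\big(\mathcal I_T(\hat r)-C\lambda^{-1/4}\big)>\lambda.\end{aligned}$$

The procedure then stops. Round $k$ always costs at most $C\lambda_k^{9/8}$ labels and is reached with probability at most $(Ce^{-c\lambda_1^{1/4}})^{k-1}$. Failure of the event in the first round, together with all later rounds, thus contributes $o(1)$ to the expectation. Hence

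$$\mathbb E_{r_\star}\tau\le(1+o(1))\log(1/\alpha)/\mathcal I_T(r_\star).$$

Equation (11) gives the matching lower bound. □

### B.2 Proof of Theorem 3(b)

Let $\mathcal U_0$ be the box (19) multiplied by $\eta>0$, and set $\gamma=\eta$. Then $\mathrm{Bad}_T$ is empty. By Theorem 1 and Appendix A.3, no control certifies $\gamma/K$ for $\mathcal U_0$ when the constant in the hypothesis is large enough. Every control therefore fails at one of the $N_0=2^{m+1}$ vertices.

We may assume $\mathbb E_{r_\star}\tau<\infty$. For some vertex $v$, the event $\mathcal E$ that the procedure stops with a control failing at $v$ has probability at least $1/N_0$ under $r_\star$. By soundness, it has probability at most $\alpha$ under $v$.

Let $\tau_e$ count the labels for query $e$. The change of measure inequality (Kaufmann et al., 2016, Lemma 1) states that

$$\sum_e\mathbb E_{r_\star}[\tau_e]\,\mathrm{KL}(P_{r_\star}^e\|P_v^e)\ge\operatorname{kl}\big(\Pr\nolimits_{r_\star}(\mathcal E),\Pr\nolimits_v(\mathcal E)\big).$$

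Since $\sigma'\le1/4$, each divergence on the left is at most $C'\eta^2$, where $C'$ depends only on the unscaled box. It follows that

$$\liminf_{\alpha\to0}\frac{\mathbb E_{r_\star}\tau}{\log(1/\alpha)}\ge\frac1{C'N_0\eta^2},$$

which exceeds $M$ for small $\eta$. □
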